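# Scaling Limits of Neural Networks with Many Large Dimensions: Every Smooth Tensor Program Has a Finite Phase Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be made large in many ways. Its widths, input dimension, number of heads and dataset size can grow at different rates, and its initialization scales and learning rates can be tied to any of them. We prove that these choices are governed by a finite phase diagram. Consider any straightline program built from iid random tensors of arbitrary order by contractions, smooth entrywise nonlinearities and rescalings. The space of scaling exponents splits into finitely many rational polyhedral cones, and on each cone one of two things happens:

1. the argument of some nonpolynomial nonlinearity blows up; or
2. every entry is either smaller than all powers or, after division by a monomial in the scale parameters, converges to a nonzero limit that depends only on the cone.

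All these limits live on one explicit probability space and obey four rules. No Gaussianity, rank condition, or restriction on weight sharing is needed. The main tool is a calculus that differentiates a random tensor with respect to its own dimensions.

## 1 Introduction

Yang (2019) showed that many results on wide networks follow from one theorem about *tensor programs*. In that theorem the data are fixed, the widths are proportional, and each large matrix acts on finitely many vectors at a prescribed scale. The paper ends by asking what happens when the dataset is as large as the width, or larger. Since then, new regimes have usually required new master theorems.

We ask a more general question: **what are all the scaling limits of a given computation?**

- We allow tensors of any order and any number of large axes. A growing dataset is one more axis. The language imposes no normalization.
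- We construct a limit for every *normalized expression* (Theorem 4.2). We show that an expression with limit zero expands into other expressions times negative powers of the dimensions (Theorem 4.3). This controls cancellations of any depth.
- We deduce that every program has finitely many stable power-law scaling limits, indexed by polyhedral cones (Theorem 5.1).

Call a function *tame* if it is smooth and each of its derivatives has polynomial growth. By a *smooth training run* we mean a fixed number of training steps that can be written in the language of Section 3, together with the generation of the data.

## 2 Related Works and Our Corollaries

The corollaries below are stated informally. They are derived in Appendix A.

### 2.1 Classification of parametrizations

Golikov (2020) found finitely many stable limits for networks with one hidden layer. Yang and Hu (2021) classified the abc-parametrizations of multilayer perceptrons by linear inequalities, and Yang and Littwin (2023) extended the classification to adaptive optimizers. These works identify the regimes explicitly, for one large dimension and fixed data. We show that a polyhedral classification always exists.

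**Corollary 2.1 (Finitely many limits, informal).** *In a smooth training run, let all dimensions, initialization scales, multipliers and learning rates follow power laws with arbitrary real exponents. The stable exponents form a finite union of rational polyhedral cones. On each cone, every non-negligible activation, gradient, weight update and output has a linear scaling exponent and a single nonzero rescaled limit.*

### 2.2 Joint limits of width and data

Golikov and Yang (2022) proved the master theorem for non-Gaussian weights under our smoothness assumption, with fixed data. With growing data, results are known for particular models and regimes. Examples are random feature spectra (Pennington and Worah, 2017), one large gradient step (Ba et al., 2022), and entrywise functions of invariant matrices (Speicher and Wendel, 2024).

**Corollary 2.2 (Tightness implies convergence, informal).** *Let the widths, input dimension and dataset size of a smooth training run grow as arbitrary powers of one another. If the arguments of its nonpolynomial nonlinearities are tight, then every tight quantity it computes converges in law and in all moments.*

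### 2.3 Fluctuations

Agazzi et al. (2026) bound finite-width errors in the Gaussian process limit. Wen et al. (2026) prove a central limit theorem for Gaussian programs in which scalars never enter a matrix-vector product. Zhu and Li (2027) add attention scores at scale $1/\sqrt n$ to forward programs and obtain random limits. These results have one growing dimension and need less smoothness than ours. Our language allows any fluctuation, of any order, to be magnified and fed back into the computation.

**Corollary 2.3 (Exact rates, informal).** *Suppose a scalar $L$ tends to a constant $\ell$ on a stable cone. After a finite subdivision of the cone, $L-\ell$ is on each piece either negligible, or has an exact power-law rate and a nonzero limiting fluctuation.*

### 2.4 Gradient independence

★ The Gaussian term and the correction term in Yang's detransposition come from one exact identity, valid at all aspect ratios. Even for one hidden layer, gradient independence can first fail at a prescribed polynomial aspect ratio, where the correction is random (Appendix A.2).

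## 3 Tensor Programs

Fix *axes* $c=1,\dots,s$ with disjoint infinite index sets $I_c$. A run uses the first $N_c$ indices of $I_c$. Each slot of a tensor belongs to an axis, and several slots may share an axis.

There are finitely many *input tensors*, each with at least one slot. Their entries are independent and have all moments finite. Within each input the entries have a common law that does not depend on the sizes. There are also *multipliers* $\theta_1,\dots,\theta_m>0$. Put $d=s+m$ and
$$z=(N_1^{-1/2},\dots,N_s^{-1/2},\theta_1,\dots,\theta_m),\qquad z^u=\prod_a z_a^{u_a}\quad(u\in\mathbb Z^d).$$

A *program* is a finite list of lines of four types.

- **In.** $T$ is an input tensor, or the Kronecker delta of an axis.
- **Nonlin.** $T_i=\phi(T^1_{i^1},\dots,T^k_{i^k})$ with $\phi$ tame. Each tuple $i^l$ is formed from the components of $i$ by a fixed rule, which may omit, repeat or permute them.
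- **Sum.** $T_i=\sum_jT'_{i,j}$.
- **Scale.** $T=z^uT'$ for some $u\in\mathbb Z^d$.

An *entry* is $T_i$ for a fixed tuple $i$. Up to relabeling of indices, a program has finitely many entries. Diagonal and off-diagonal entries count separately.

### 3.1 Examples

Every einsum is a polynomial Nonlin line followed by Sum lines. Dimensions of fixed size are handled by listing finitely many tensors, so an axis may also have size $aN_c$ for a fixed integer $a$.

Tanh, GELU and softmax over a fixed number of tokens are tame. For $\delta>0$, the function $(v+\delta)^{-1/2}$ agrees on $v\ge0$ with a tame function. This covers regularized layernorm, batchnorm and Adam. Newton–Schulz iterations are polynomial. Backpropagation through a program is again a program. The data may be any output of a program, such as random inputs labeled by a random teacher network.

### 3.2 Setup

Let $\mathcal W=(0,\infty)^s\times\mathbb R^m$. A *scaling of type $w\in\mathcal W$* is a sequence of sizes and multipliers, indexed by $t\to\infty$, such that
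$$z_a=t^{-w_a+o(1)},\qquad z^u=1\ \text{ whenever }u\in\mathbb Z^d\text{ and }\langle u,w\rangle=0 .$$
The second condition keeps commensurate quantities exactly commensurate. Without it, a program could magnify rounding errors in the sizes.

Scalings of every type exist. Write $w=\sum_l\tau_lb_l$ with $\tau_l>0$, where the $b_l\in\mathcal W$ are integer vectors in the smallest rational subspace containing $w$. Then take $z_a=\prod_l\lceil t^{\tau_l}\rceil^{-b_{l,a}}$.

**Definition 3.1.** A program is *stable* along a scaling if every entry used as an argument of a nonpolynomial $\phi$ is tight. An entry $X$ is *negligible* if $\|X\|_p=O(t^{-K})$ for all $p,K<\infty$.

A *cone* is a nonempty subset of $\mathcal W$ defined by finitely many homogeneous linear equations and strict inequalities with integer coefficients.

## 4 Normalized Expressions

We first treat computations whose normalization is correct by construction.

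Let $A$ be a finite set of indices. A *variable with roots $A$* is a family of random variables $X(S)$, indexed by finite index sets $S$ disjoint from $A$. Each $X(S)$ has all moments and is a function of the input entries whose indices lie in $A\cup S$. The family must be equivariant under axis-preserving permutations that fix $A$ pointwise. For example, a program entry $T_i$, computed on the index set $A\cup S$, is a variable whose roots are the indices in $i$.

**Notation.** Put $n_c=|S\cap I_c|$, $\varepsilon_c=n_c^{-1/2}$ and $\rho=\max_c\varepsilon_c$. For $j\in I_c$ write $n_j=n_c$ and $\varepsilon_j=\varepsilon_c$. Write $j\sim l$ if $j$ and $l$ are on the same axis. Variables need only be defined for small $\rho$. The notation $X=O(\eta)$ means that, for every $p<\infty$, $\|X(S)\|_p\le C_p\eta$ for all small $\rho$. No relation among the $n_c$ is assumed.

We may add unused roots to a variable, or rename a root, written $X^{j\to l}$. Let $E_j$ integrate out all input entries having $j$ as an index, and put $Q_j=1-E_j$. For a non-root $k$ and a root $j$, define
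$$\iota_kX(S)=X(S\cup\{k\}),\qquad \Delta_k=\iota_k-1,\qquad \Sigma_jX(S)=\sum_{l\in S,\ l\sim j}X^{j\to l}(S\setminus\{l\}).$$
Thus $\iota_k$ creates the root $k$, while $E_j$ and $\Sigma_j$ remove the root $j$. The normalized operations are
$$\nabla_k=\varepsilon_k^{-1}\Delta_k,\qquad M_j=\varepsilon_j^2\,\Sigma_j,\qquad C_j=\varepsilon_j\,\Sigma_jQ_j .$$
They give the response to a new index, the mean, and the centered sum.

**Definition 4.1.** The class $\mathcal E$ of *normalized expressions* is the smallest class of variables that contains the input entries and the $\varepsilon_c$, and is closed under tame functions, $\nabla_k$, $E_j$, $M_j$, $C_j$, and adding or renaming roots.

**The limit space.** For each input law, fix an orthonormal basis of its $L^2$ space that consists of bounded functions and includes the constant $1$. A *monomial* is a finite product of nonconstant basis functions of distinct input entries.

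A *diagram* $\gamma$ is a monomial in which some of the indices that occur are declared *free*. It is taken up to axis-preserving renaming of the free indices. The other indices that occur are its roots. Let $\operatorname{aut}\gamma$ count the permutations of the free indices that preserve the monomial.

Call two factors adjacent if they share a free index. Then $\gamma$ splits into the product $m_\gamma$ of its factors without free indices, and connected diagrams $\beta$ with multiplicities $k_\beta$. For all connected diagrams $\beta$ with a free index, take independent $\xi_\beta\sim\mathcal N(0,\operatorname{aut}\beta)$, independent of the inputs. Using Wick powers, set
$$Z_\gamma=m_\gamma\prod_\beta{:}\xi_\beta^{k_\beta}{:}\,.$$
Let $\mathcal F_A$ be generated by the input entries with indices in $A$ and the $\xi_\beta$ with roots in $A$. The $Z_\gamma$ with roots in $A$ form an orthogonal basis of $L^2(\mathcal F_A)$, and $\mathbb EZ_\gamma^2=\operatorname{aut}\gamma$.

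**Theorem 4.2.** *Every $X\in\mathcal E$ with roots $A$ has a limit $X^\infty=\sum_\gamma x_\gamma Z_\gamma\in L^2(\mathcal F_A)$. As $\rho\to0$, any finite family of expressions converges to its limits jointly in law and in all moments. The limits obey the following rules.*

1. *An input entry is its own limit, $\varepsilon_c^\infty=0$, and $\phi(X^1,\dots,X^k)^\infty=\phi(X^{1,\infty},\dots,X^{k,\infty})$.*
2. *$(M_jX)^\infty=(E_jX)^\infty=\mathbb E[X^\infty\mid\mathcal F_{A\setminus\{j\}}]$.*
3. *To obtain $(C_jX)^\infty$, delete the diagrams in which $j$ does not occur, and declare $j$ free in the others.*
4. *To obtain $(\nabla_kX)^\infty$, replace each diagram by the sum, over its free indices $x\sim k$, of the diagram with $x$ turned into the root $k$.*

An expression with limit zero may be magnified by a later line of a program. The next theorem says what then becomes visible.

**Theorem 4.3 (Division).** *If $X\in\mathcal E$ and $X^\infty=0$, there are $X_k\in\mathcal E$, indexed by $k\in\mathbb N^s\setminus\{0\}$, such that for every $r$,*
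$$X=\sum_{1\le|k|<r}\varepsilon_1^{k_1}\cdots\varepsilon_s^{k_s}X_k+O(\rho^r).$$

The proof gives each $X_k$ by a finite symbolic calculation.

## 5 General Tensor Programs

**Theorem 5.1 (Finite phase diagram).** *For every program, $\mathcal W$ has a finite partition into cones such that each cone $C$ satisfies one of the following.*

**(U)** *The program is unstable along every scaling with type in $C$.*

**(S)** *The program is stable along every scaling with type in $C$. Each entry $X$ is either negligible along all these scalings, or there are $u\in\mathbb Z^d$ and $Y\in\mathcal E$ with $Y^\infty\ne0$ in $L^2$ such that, along all these scalings,*
$$\|z^{-u}X-Y\|_p\to0\qquad\text{for every }p<\infty .$$
*Here $Y$ is evaluated on the non-root indices of the run, and $u$ and $Y$ depend only on $X$ and $C$. In particular $z^{-u}X\to Y^\infty$ in law and in all moments, jointly over any finite set of non-negligible entries.*

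**Discussion.** Unlike the limits of Yang (2019), a scalar can remain random. It is then a function of the $\xi_\beta$ without roots.

No finite degree of smoothness suffices for the theorem. The function $\phi(x)=x^{k+1}\sin\log|x|$ is $C^k$. For $\theta=1/t$, the entry $\theta^{-k-1}\phi(\theta)$ is bounded and does not converge.

## 6 Proof Techniques

Gaussian conditioning gives little once a matrix has been applied to as many vectors as it has columns. We compare different sizes instead.

Adding an index to an axis dilutes the existing fluctuations and injects new ones. Resampling the existing indices has the same two effects. A suitable difference of the two operations, denoted $\partial_c$ below, has no second-order term in its chain rule, up to $O(\varepsilon_c)$. It behaves like $n_c\,\partial/\partial n_c$ with the fluctuations held fixed. A moment estimate along this flow proves Theorem 4.3, and a Newton polyhedron argument then proves Theorem 5.1.

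Several ingredients are borrowed.

- Adding and removing indices is the cavity method; see Dandi et al. (2026) for a rigorous use on iterative algorithms.
- The counting in Lemma B.1 is the fluctuation averaging argument of random matrix theory (Erdős, Knowles and Yau, 2013).
- Gaussian limits of connected diagrams go back to Janson and Nowicki (1991). Jones and Pesenti (2024) use such a basis for iterative algorithms.
- Götze (1985) derived asymptotic expansions for sequences of symmetric functions of growing dimension.
- Removing the terms of an expansion by an Euler operator is standard for polyhomogeneous functions (Melrose, 1993).

To our knowledge, the calculus for $\partial_c$ and Theorems 4.3 and 5.1 are new.

## 7 Discussion

Theorem 5.1 proves that the phase diagram is finite. It gives no bound on the number of cones, and locating the walls requires deciding which limits vanish. The diagram may depend on the input laws and on the number of training steps.

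The program has fixed length, so growing depth and growing training time are not covered. Neither are statistics such as the number of spectral outliers, which can have infinitely many regimes (Moniri et al., 2023). Large axes must be exchangeable, which excludes a causal mask on a growing sequence. Finally, we do not treat ReLU, or regimes in which a nonlinearity saturates because its argument diverges.

## Appendix A. Consequences

### A.1 The corollaries

For Corollary 2.1, make each scale hyperparameter a multiplier and apply Theorem 5.1. The exponent of an entry is $\langle u,w\rangle$.

For Corollary 2.2, stability along one scaling puts its cone in case (S). A tight non-negligible entry must have $\langle u,w\rangle\ge0$. If the inequality is strict, the entry tends to zero. Otherwise $z^u=1$ and it tends to $Y^\infty$.

For Corollary 2.3, append the line $L-\ell$ and apply Theorem 5.1 again.

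### A.2 Detransposition and gradient independence

Let $W$ be a centered input matrix, and let $X\in\mathcal E$ have $j$ but not $i$ as a root. Then $E_j(W_{ij}X)=0$, so
$$\varepsilon_j\Sigma_j(W_{ij}\,\iota_iX)=C_j(W_{ij}X)+\varepsilon_j^{-1}M_j(\varepsilon_iW_{ij}\nabla_iX).$$
The left side is multiplication by $W$. Suppose every component of every diagram of $X^\infty$ is attached to $j$, and $j$ is the only root. Then rule 3 produces only connected diagrams, so the first term has a Gaussian limit. The second term is the correction for reuse of $W$. It carries the factor $\sqrt{n_j/n_i}$.

The identity also gives a test for stability. Let all axes have the same size $N$. Suppose Sum and Scale lines occur only in averages and in products $N^{-1/2}\sum_jW_{ij}T_{j\cdots}$, where no other slot of $T$ is on the axis of $i$. By induction, each entry agrees along the scaling with a normalized expression. Such a program is therefore stable.

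For an example with a nontrivial wall, let $W\in\mathbb R^{N_1\times N_2}$ and $x\in\mathbb R^{N_2}$ be standard Gaussian, and set
$$y=N_1^{-1/2}W^\top\phi(N_2^{-1/2}Wx).$$
Let $g\sim\mathcal N(0,1)$. Suppose $k\ge0$ is the least integer with $a=\mathbb E\phi^{(2k+1)}(g)\ne0$.

Given $x$, the summands of $y_j$ are iid. By Stein's lemma their mean is $N_2^{-1/2}x_j\psi(q)$, where $q=|x|^2/N_2$ and $\psi(q)=\mathbb E\phi'(\sqrt q\,g)$. Also $\psi^{(l)}(1)=2^{-l}\mathbb E\phi^{(2l+1)}(g)$. By the central limit theorem, the fluctuation and the conditional mean of $y_j$ have leading terms
$$\zeta\qquad\text{and}\qquad\Big(\frac{N_1}{N_2^{k+1}}\Big)^{1/2}\frac{a}{2^kk!}\,\xi^kx_j,$$
where $\zeta\sim\mathcal N(0,\mathbb E\phi(g)^2)$, $\xi\sim\mathcal N(0,2)$ and $x_j$ are independent. So $y_j$ has three regimes, with a wall at $N_1=N_2^{k+1}$. Replacing $W^\top$ by an independent copy gives $\zeta$, which is correct exactly below the wall.

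## Appendix B. Lemmas

Two identities follow directly from the definitions. For $k\sim j$, and for $Y$ without root $j$,
$$\Delta_k\Sigma_jX=\Sigma_j\Delta_kX+X^{j\to k},\qquad \Sigma_j(\iota_jY\cdot X)=Y\,\Sigma_jX. \tag{1}$$
Operators $\Delta$ and $E$ with distinct indices commute, and $E_k$ commutes with $\Sigma_j$ for $k\ne j$. Operations on different axes commute.

### B.1 Moment bounds

For a finite set $K$ of non-roots, put $\Delta_K=\prod_{k\in K}\Delta_k$ and $\varepsilon^K=\prod_{k\in K}\varepsilon_k$.

**Lemma B.1.** *Every $X\in\mathcal E$ satisfies $\Delta_KX=O(\varepsilon^K)$ for all $K$. In particular $X=O(1)$.*

*Proof.* Let $\mathcal B$ be the class of variables with this property. It contains the input entries and the $\varepsilon_c$, and it is closed under $E_j$.

The rule $\Delta_k(XY)=\Delta_kX\,\iota_kY+X\Delta_kY$ shows that $\mathcal B$ is an algebra. For a product $\mu$ of integer powers of the $\varepsilon_c$, the same rule shows that $X\in\mu\mathcal B$ if and only if $\Delta_KX=O(\mu\varepsilon^K)$ for all $K$. Hence $\mathcal B$ is closed under $\nabla_k$ and $\iota_k$.

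For tame $\phi$ and a tuple $X$ from $\mathcal B$, we have $\phi(X)=O(1)$ and
$$\Delta_k\phi(X)=\sum_a\phi_a(X,\iota_kX)\,\Delta_kX^a,\qquad \phi_a(x,y)=\int_0^1\frac{\partial\phi}{\partial x_a}(x+\tau(y-x))\,d\tau .$$
The $\phi_a$ are tame. Induction on $|K|$, for all $\phi$ and all tuples at once, gives $\phi(X)\in\mathcal B$.

By (1),
$$\Delta_K\Sigma_jX=\Sigma_j\Delta_KX+\sum_{k\in K,\ k\sim j}\Delta_{K\setminus\{k\}}X^{j\to k}.$$
The first term is $O(n_j\varepsilon^K)$ and the others are $O(\varepsilon^K/\varepsilon_j)$. This gives closure under $M_j$. For $C_j$ it remains to show that $U=\Delta_KQ_jX$ satisfies $\Sigma_jU=O(\varepsilon^K/\varepsilon_j)$.

Let $p$ be even, and expand $\mathbb E(\Sigma_jU)^p$ over tuples $(l_1,\dots,l_p)$. Let $J$ be the set of indices that occur exactly once in the tuple. Write the $a$th factor as
$$U^{j\to l_a}(S\setminus\{l_a\})=\sum_{J_a\subseteq J\setminus\{l_a\}}\Delta_{J_a}U^{j\to l_a}\big(S\setminus(J\cup\{l_a\})\big),$$
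and multiply out.

If some $l_a\in J$ lies in no $J_b$, then only the $a$th factor involves $l_a$. The expectation vanishes because $E_jU=0$. Otherwise $\sum_b|J_b|\ge|J|$, and Hölder's inequality bounds the term by $O((\varepsilon^K)^p\varepsilon_j^{|J|})$. There are $O(n_j^{(p+q)/2})$ tuples with $|J|=q$. The total is $O((\varepsilon^K/\varepsilon_j)^p)$. ∎

### B.2 Differentiating in the dimension

For a new index $k\in I_c$, define
$$G_c=n_cE_k\Delta_k,\qquad R_c=\Sigma_kQ_k\Delta_k,\qquad \partial_c=G_c+\tfrac12R_c .$$
Equivalently, $R_cX(S)=\sum_{l\in S\cap I_c}Q_lX(S)$.

Call the following operators *generators*: $\nabla_j$, $E_j$, $M_j$, $C_j$, adding or renaming roots, and multiplication by a function of one $\varepsilon_c$ that is smooth near $0$. Let $\mathcal L_0$ consist of finite sums of compositions of generators. It preserves $\mathcal E$.

In the next two lemmas we fix $c$, drop it from the notation, and take $j,k\in I_c$.

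**Lemma B.2.** *For all $r\in\mathbb Z$:*

- *(a) $\mathcal L_0\varepsilon^r\subseteq\varepsilon^r\mathcal L_0$.*
- *(b) $R\in\mathcal L_0$, $\ E_j\nabla_j=\varepsilon G$, and $M_j-E_j\in\varepsilon\mathcal L_0$.*
- *(c) $\partial\varepsilon^r\in\varepsilon^r(\partial-r/2+\varepsilon\mathcal L_0)$.*
- *(d) Every generator $L$ satisfies $\partial L-L\partial\in\varepsilon\mathcal L_0+\varepsilon\mathcal L_0\partial$.*

*Proof.* Part (a) follows from
$$\iota_j\varepsilon^r=\varepsilon^r(1+\varepsilon^2)^{-r/2}\iota_j,\qquad \Sigma_j\varepsilon^r=\varepsilon^r(1-\varepsilon^2)^{-r/2}\Sigma_j .$$

For (b), $R=(1-\varepsilon^2)^{-1/2}C_k\nabla_k$, and the second claim is the definition of $G$. Since $M_j\iota_j=1$,
$$M_j=\varepsilon C_j+M_jE_j=\varepsilon C_j+E_j-M_j\varepsilon\nabla_jE_j .$$

For a function $a(\varepsilon)$, direct calculation gives
$$\partial a-a\partial=a^\sharp\,(1+\varepsilon E_k\nabla_k),\qquad a^\sharp=\varepsilon^{-2}\big[a(\varepsilon/\sqrt{1+\varepsilon^2})-a(\varepsilon)\big].$$
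If $a=\varepsilon^r$, then $a^\sharp=\varepsilon^r(-r/2+\varepsilon^2b(\varepsilon))$ with $b$ smooth. This proves (c). If $a$ is smooth, then so is $a^\sharp/\varepsilon$. This proves (d) for multiplications.

The operator $\partial$ commutes with $E_j$, with changes of roots, and with generators on other axes. From (1) and the formula for $R$,
$$\begin{aligned}
G\Delta_j&=\Delta_jG-\iota_j\varepsilon^2G,& R\Delta_j&=\Delta_jR-Q_j\Delta_j,\\
G\Sigma_j&=\Sigma_jG+nE_j+\Sigma_j\varepsilon E_k\nabla_k,& R\Sigma_j&=\Sigma_jR+\Sigma_jQ_j .
\end{aligned}$$
Combine these with (a) and (c), and note that $G=\partial-R/2$. Modulo $\varepsilon\mathcal L_0+\varepsilon\mathcal L_0\partial$, we get
$$\begin{aligned}
\partial\nabla_j&\equiv\nabla_j\partial+\tfrac12E_j\nabla_j,\\
\partial M_j&\equiv M_j\partial+E_j-M_j,\\
\partial C_j&\equiv C_j\partial+\tfrac12C_j-\tfrac12C_j .
\end{aligned}$$
Part (b) finishes the proof. ∎

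**Lemma B.3.** $\partial\mathcal E\subseteq\varepsilon\mathcal E$.

*Proof.* We induct on the construction of an expression. Input entries are annihilated by $\partial$. Lemma B.2 handles the $\varepsilon_{c'}$ and all linear operations.

It remains to treat $\phi(X)$, where $X$ is a tuple of expressions with $\partial X\in\varepsilon\mathcal E$. Then $GX\in\mathcal E$. Put $D=\nabla_jX$, and write $\equiv$ for equality modulo $\varepsilon\mathcal E$. Taylor's formula with integral remainder gives
$$\Delta_j\phi(X)\in\varepsilon\phi'(X)D+\tfrac12\varepsilon^2\phi''(X)[D,D]+\varepsilon^3\mathcal E .$$
Therefore
$$G\phi(X)\equiv\phi'(X)GX+\tfrac12E_j\phi''(X)[D,D].$$
Next, use $\Sigma_jQ_j\varepsilon^2\mathcal E\subseteq\varepsilon\mathcal E$ and then the second identity in (1):
$$\begin{aligned}
R\phi(X)&\equiv\Sigma_j\big[\phi'(X)Q_j\Delta_jX\big]\\
&=\phi'(X)RX-\Sigma_j\big[\Delta_j\phi'(X)\cdot Q_j\Delta_jX\big]\\
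&\equiv\phi'(X)RX-M_j\phi''(X)[D,Q_jD]\\
&\equiv\phi'(X)RX-E_j\phi''(X)[D,D].
\end{aligned}$$
The last step uses Lemma B.2(b), including $E_jD=\varepsilon GX$. The second derivatives cancel in $G+R/2$. Hence $\partial\phi(X)\equiv\phi'(X)\partial X\equiv0$. ∎

Let $\mathcal L$ be generated by $\mathcal L_0$ and all the $\partial_c$. The last two lemmas imply
$$\mathcal L\mathcal E\subseteq\mathcal E,\qquad \mathcal L\varepsilon_c\subseteq\varepsilon_c\mathcal L,\qquad \partial_cL-L\partial_c\in\varepsilon_c\mathcal L\quad(L\in\mathcal L). \tag{2}$$

## Appendix C. Proof of Main Theorems

### C.1 Proof of Theorem 4.2

Suppose $\gamma$ has $v_c$ free indices on axis $c$. Let $U_\gamma(S)$ be $\prod_c\varepsilon_c^{v_c}$ times the sum of its monomial over all injective, axis-preserving placements of the free indices in $S$. These variables are orthogonal, and $\mathbb EU_\gamma^2\to\operatorname{aut}\gamma$. By equivariance, every variable with roots $A$ has an $L^2$ expansion $X(S)=\sum_\gamma x_\gamma(n)U_\gamma(S)$ over diagrams with roots in $A$.

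**Diagrams converge.** Consider a mixed moment $\mathbb E\prod_aU_{\gamma_a}$. The factors without free indices are independent of the rest and split off. Group the placements according to which free indices coincide.

A group of size one makes the expectation zero. A group of size $b$ on axis $c$ contributes a factor of order $n_c^{1-b/2}$. So only pairings survive as $\rho\to0$.

In a pairing, an input entry with a free index can occur in at most two diagrams. By orthonormality it must occur in both, with the same basis function. Thus the pairing matches whole connected components of different diagrams by isomorphisms. Two copies of $\beta$ can be matched in $\operatorname{aut}\beta$ ways. This is Wick's formula for $\mathbb E\prod_aZ_{\gamma_a}$.

The method of moments now gives $(U_\beta)\to(\xi_\beta)$, independently of the root entries. The moment calculation also gives
$$\Big\|U_\gamma-m_\gamma\prod_\beta{:}U_\beta^{k_\beta}{:}\Big\|_2\to0,$$
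with the same Wick polynomials as for $\xi_\beta$. Hence $(U_\gamma)\to(Z_\gamma)$ jointly in law.

**Coefficients converge.** For $k\in I_c$,
$$R_cU_\gamma=v_cU_\gamma,\qquad E_k\iota_kU_\gamma=\lambda U_\gamma,\qquad \lambda=\Big(\frac{n_c}{n_c+1}\Big)^{v_c/2}.$$
Fix $X\in\mathcal E$ and $v=(v_c)$. Let $x(n)$ be the vector of coefficients of the diagrams with these free index counts, with squared norm $\sum_\gamma\operatorname{aut}(\gamma)x_\gamma^2$. It is bounded by Lemma B.1. The corresponding vector for $\partial_cX$ is
$$n_c\big[\lambda x(n+e_c)-x(n)\big]+\tfrac{v_c}{2}x(n)=n_c\lambda\big[x(n+e_c)-x(n)\big]+O(1/n_c).$$
By Lemmas B.1 and B.3 it has norm $O(\varepsilon_c)$. So $\|x(n+e_c)-x(n)\|=O(n_c^{-3/2})$ uniformly in the other sizes, and $x(n)$ converges in norm as $\rho\to0$.

Since $\sum_cR_cX=O(1)$, the diagrams with more than $q$ free indices contribute $O(1/q)$ in $L^2$, uniformly in $n$. The limiting coefficients therefore define $X^\infty\in L^2(\mathcal F_A)$. Moreover, to any given accuracy, one finite linear combination of diagrams approximates both $X$, for all small $\rho$, and $X^\infty$. This proves convergence in law, jointly with other expressions and with the $U_\gamma$. Lemma B.1 gives convergence of moments.

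**The rules.** Joint convergence and uniform integrability give $\mathbb E[\phi(X)U_\gamma]\to\mathbb E[\phi(X^\infty)Z_\gamma]$. This proves rule 1.

The operator $E_j$ deletes exactly the diagrams in which $j$ occurs, and $M_j-E_j\in\varepsilon_j\mathcal L_0$. This proves rule 2.

If $j\in I_c$ occurs in $\gamma$, then $C_jU_\gamma=(n_c/(n_c-1))^{v_c/2}U_{\gamma'}$, where $\gamma'$ is $\gamma$ with $j$ declared free. Otherwise $C_jU_\gamma=0$. Also
$$Q_k\nabla_kU_\gamma=\lambda\sum_{x\sim k}U_{\gamma^{x\to k}},\qquad E_k\nabla_kX=\varepsilon_cG_cX=O(\varepsilon_c),$$
where $x$ runs over free indices. In both cases each output diagram comes from finitely many input diagrams. Passing to the limit in each coefficient proves rules 3 and 4. ∎

### C.2 Proof of Theorem 4.3

From now on $\partial=\sum_c\partial_c$. Let $\mathfrak m^r$ consist of finite sums of terms $\varepsilon_{c_1}\cdots\varepsilon_{c_r}V$ with $V\in\mathcal E$. By (2), Lemma B.2(c) and Lemma B.3,
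$$\mathcal L\mathfrak m^r\subseteq\mathfrak m^r,\qquad(\partial+r/2)\,\mathfrak m^r\subseteq\mathfrak m^{r+1}. \tag{3}$$

**Lemma C.1.** *If $Y\in\mathcal E$, $Y^\infty=0$ and $\partial Y\in\mathfrak m^r$, then $Y=O(\rho^r)$.*

*Proof.* Every element of $\mathcal LY$ is $O(1)$. By Theorem 4.2 and Lemma B.3, every such element has limit zero. Assume that all elements of $\mathcal LY$ are $O(\rho^\alpha)$, where $0\le\alpha\le r-1/3$. We show that they are all $O(\eta)$, where $\eta=\rho^{\alpha+1/3}$. Applying this $3r$ times proves the lemma.

Fix $V\in\mathcal LY$. By (2) and (3),
$$\partial V=O(\rho^r+\rho^{\alpha+1})=O(\eta).$$
Fix an even $p\ge4$, and put
$$f(n)=\mathbb EV^p,\qquad y(n)=\|V\|_p+\eta .$$
Write $\approx$ for equality up to $O(y^{p-1}\eta)$. For $3\le q\le p$ we have $q-2\ge q/3$, so
$$\rho^{q-2}\rho^{q\alpha}y^{p-q}\le\eta^qy^{p-q}\le y^{p-1}\eta . \tag{4}$$

**Step 1: adding an index.** Fix $c$ and a new $k\in I_c$. Put $D=\nabla_kV=O(\rho^\alpha)$. Expand $(V+\varepsilon_cD)^p$ and use Hölder's inequality and (4):
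$$n_c[f(n+e_c)-f(n)]\approx p\,\mathbb E[V^{p-1}G_cV]+\tbinom p2\mathbb E[V^{p-2}D^2]. \tag{5}$$

**Step 2: resampling an index.** Take $l\in S\cap I_c$, and put $S'=S\setminus\{l\}$ and $H=\varepsilon_c^{-1}Q_lV(S)$. Recall that $E_kD=\varepsilon_cG_cV$, and that $G_cV$ and $\nabla_lD$ belong to $\mathcal LY$. It follows that
$$V(S)-V(S'),\qquad D(S)-D(S'),\qquad H-D^{k\to l}(S')$$
are all $O(\rho^{\alpha+1})$.

The pairs $(V(S'),D(S'))$ and $(V(S'),D^{k\to l}(S'))$ have the same law. Hence
$$\big|\mathbb E[V^{p-2}H^2]-\mathbb E[V^{p-2}D^2]\big|=O\big(y^{p-3}\rho^{3\alpha+1}+y^{p-2}\rho^{2\alpha+1}\big)=O(y^{p-1}\eta).$$
The variable $V-\varepsilon_cH=E_lV$ does not involve $l$, and $E_lH=0$. By exchangeability and (4),
$$\mathbb E[V^{p-1}R_cV]=\varepsilon_c^{-1}\mathbb E\big[(V^{p-1}-(V-\varepsilon_cH)^{p-1})H\big]\approx(p-1)\,\mathbb E[V^{p-2}D^2].$$

So the right side of (5) is $\approx p\,\mathbb E[V^{p-1}\partial_cV]$. Define $\mathcal Gf(n)=\sum_cn_c[f(n+e_c)-f(n)]$. Summing over $c$ and using $\partial V=O(\eta)$ gives
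$$|\mathcal Gf|\le C\,y^{p-1}\eta . \tag{6}$$

**Step 3: integrating from infinity.** Let $b(n)=\sum_c\varepsilon_c^{\alpha+1/3}$. Then $\eta\le b\le s\eta$, and $\mathcal Gb\le-\kappa b$ for some $\kappa>0$.

Fix $n^0$ with all coordinates large, and let $\bar y=\sup_{n\ge n^0}y(n)$, which is finite. By (6), the bounded function
$$h=f-(C/\kappa)\,\bar y^{\,p-1}b$$
satisfies $\mathcal Gh\ge0$ on $\{n\ge n^0\}$.

Run a Pólya urn from any $n\ge n^0$: at each step, increase $n_c$ by one with probability proportional to $n_c$. Along the urn, $h$ is a bounded submartingale. Every coordinate tends to infinity almost surely, so $h\to0$, because $V^\infty=0$. Thus $h(n)\le0$.

Taking the supremum over $n\ge n^0$ gives $\bar y^{\,p}\le C'\bar y^{\,p-1}\eta(n^0)$, with $C'$ independent of $n^0$. Hence $\|V\|_p\le C'\eta$ at $n^0$. ∎

Now let $X^\infty=0$. Define
$$Y_1=X,\qquad Y_{r+1}=Y_r+\tfrac2r\,\partial Y_r .$$
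By Lemma B.3, each $Y_r$ is in $\mathcal E$ and has limit zero, and $\partial Y_1\in\mathfrak m^1$. Since $\partial Y_{r+1}=\frac2r(\partial+r/2)\partial Y_r$, induction and (3) give $\partial Y_r\in\mathfrak m^r$. Lemma C.1 gives $Y_r=O(\rho^r)$. Therefore
$$X=-\sum_{1\le q<r}\tfrac2q\,\partial Y_q+O(\rho^r),\qquad\partial Y_q\in\mathfrak m^q .$$
This is the required expansion. ∎

### C.3 Proof of Theorem 5.1

For a cone $C$, let $\Lambda_C=\mathbb Z^d/(\mathbb Z^d\cap C^\perp)$. Along a scaling with type in $C$, the monomial $z^u$ depends only on the class of $u$ in $\Lambda_C$.

Call a monoid $\Gamma\subset\Lambda_C$ *admissible* if it contains $e_1,\dots,e_s$ and is generated by finitely many elements that are strictly positive on $C$. For finite $F\subset\Lambda_C$, $w\in C$ and $K<\infty$, only finitely many $u\in F+\Gamma$ satisfy $\langle u,w\rangle\le K$.

Let $X$ be an entry with index set $A$. An *expansion of $X$ on $C$* consists of a finite $F$, an admissible $\Gamma$, and expressions $Y_u\in\mathcal E$ with roots $A$, for $u\in F+\Gamma$, such that
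$$\Big\|X-\sum_{\langle u,w\rangle\le K}z^uY_u\Big\|_p=O(t^{-K}) \tag{7}$$
for all $p$, all $K$, and every scaling of every type $w\in C$. The expansion is *normal* if $F=\{u_0\}$ and $Y_{u_0}^\infty\ne0$.

An expansion restricts to any subcone, by adding the finitely many coefficients whose exponents become equal. Normality is preserved, since no other exponent can merge with $u_0$.

With $a_c=|A\cap I_c|$ we have $N_c=n_c+a_c$, and so
$$\varepsilon_c=z_c\,(1+a_c\varepsilon_c^2)^{1/2}. \tag{8}$$
Thus powers of $\varepsilon_c$ can be exchanged for powers of $z_c$ without leaving $\mathcal E$.

**Lemma C.2.** *If $X$ has an expansion on $C$, then $C$ has a finite partition into cones on each of which $X$ is negligible or has a normal expansion.*

*Proof.* We induct on $\dim C$. Fix $w_0\in C$, and list $F+\Gamma$ in nondecreasing order of $\langle\cdot,w_0\rangle$. Go through the list. Whenever the current coefficient has limit zero, replace it by its series from Theorem 4.3, using (8).

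Each replacement preserves (7), because $\rho$ decays as a power of $t$. It sets the current coefficient to zero and otherwise changes only later ones. For given $w$ and $K$, the finitely many coefficients in (7) are final after finitely many steps. The resulting series is therefore an expansion on all of $C$. Each of its nonzero coefficients has a nonzero limit.

Let $B$ be the set of exponents with nonzero coefficient. If $B$ is empty, $X$ is negligible. Otherwise we use Dickson's lemma: every subset of $\mathbb N^q$ has finitely many minimal elements. Applied to the generators of $\Gamma$, once for each element of $F$, it gives a finite $F'\subseteq B$ with $B\subseteq F'+\Gamma$.

Cut $C$ by the hyperplanes $(u-u')^\perp$, for distinct $u,u'\in F'$. None of them contains $C$. On a piece of full dimension, one $u_0\in F'$ is strictly smaller than the others throughout the piece. Adjoining $F'-u_0$ to $\Gamma$ makes the expansion normal there. The other pieces have lower dimension and are handled by induction. If $\dim C=1$, there are no such pieces. ∎

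We now induct on the lines of the program. We maintain a finite partition of $\mathcal W$ into cones of two kinds. On the first kind, (U) already holds. On the second, the lines so far are stable and all their entries have expansions. Each new line has finitely many entries up to relabeling. Consider one of them, with index set $A$, on a cone of the second kind.

**In and Scale.** An In entry is a normalized expression. A Scale line translates the exponents.

**Sum.** Let the summed index $j$ be on axis $c$. The finitely many terms with $j\in A$ have expansions. For the others, apply
$$\Sigma_j=z_c^{-2}(1+a_c\varepsilon_c^2)^{-1}M_j$$
to each coefficient. By exchangeability, the remainder in (7) grows by a factor of at most $N_c$. This is polynomial in $t$, and $K$ is arbitrary, so we obtain an expansion.

**Nonlin.** An argument may have a smaller index set $A'\subset A$. Apply $\iota_k=1+\varepsilon_k\nabla_k$ to its coefficients for each $k\in A\setminus A'$. This gives an expansion with roots $A$. If $\phi$ is a polynomial, add and multiply the expansions, using Hölder's inequality for the remainders.

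If $\phi$ is not a polynomial, apply Lemma C.2 to each argument. Then cut by $u_0^\perp$ for each leading exponent $u_0$.

Suppose some $u_0$ is negative on a resulting cone. Then $z^{u_0}\to\infty$, while the argument divided by $z^{u_0}$ converges in law to a variable that is not almost surely zero. The argument is not tight, and (U) holds.

Otherwise every $u_0$ is either zero in the lattice of the cone or strictly positive on it. Enlarge $\Gamma$ to contain the positive ones and the monoids of all arguments. The tuple of arguments is then $Y_0+X'$, where $Y_0$ is a tuple from $\mathcal E$ and $X'$ has an expansion supported in $\Gamma\setminus\{0\}$. The arguments are therefore tight.

For each $w$ in the cone there is $\delta>0$ with $\|X'\|_p=O(t^{-\delta})$ for all $p$. Since $\phi$ is tame, Taylor's formula gives
$$\phi(Y_0+X')=\sum_{|k|<r}\frac{\phi^{(k)}(Y_0)}{k!}\,(X')^k+O(t^{-r\delta})$$
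in every $L^p$, for every $r$. The coefficients $\phi^{(k)}(Y_0)$ lie in $\mathcal E$. Each exponent in $\Gamma$ receives finitely many contributions. Collecting them gives an expansion of the new entry, which completes the induction.

Finally, on each cone of the second kind, apply Lemma C.2 to all entries and take a common refinement. For a normal expansion, (7) gives $\|z^{-u_0}X-Y_{u_0}\|_p\to0$. To compare entries with different index sets, pass to a common root set using the operators $\iota_k$. This changes each expression by $O(\rho)$. Theorem 4.2 then gives joint convergence in law and in all moments, which proves (S). ∎
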